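# Sampling Multiscale Gibbs Distributions with Any Number of Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularizing a loss by a multiscale entropy leads to a distribution in which every level of the parameters has its own temperature, the coarse levels being hotter than the fine ones. This multiscale Gibbs distribution is defined through one marginalization and one fractional power per level, and the cost of that nesting has been the main obstacle to its use. We show that the number of levels is not a source of computational hardness. For losses of bounded treewidth on $N$ bits, with any assignment of bits to levels and any nonincreasing temperatures, we give a sampler with total variation error $\varepsilon$ whose expected running time is polynomial in $N$ and $\log(1/\varepsilon)$. The time is also polynomial for decomposable min-sum formulas, and it is quasi-polynomial for decomposable min-sum circuits. The main tool is a subcritical branching process that turns samplers for two losses into a sampler for their minimum, at a constant overhead that does not depend on the levels. For an arbitrary loss, we reduce sampling to a single regularized minimization. The order of the temperatures is essential: without it, sampling is PSPACE-hard at constant treewidth.

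**Keywords:** multiscale entropy, Gibbs distribution, hierarchical learning, treewidth, branching process, Bernoulli factory

## 1. Introduction

This paper studies the cost of sampling from the distribution that is optimal for multiscale entropic regularization. It gives algorithms whose running time is polynomial in the number of levels.

### 1.1 Background

Consider a learning model with parameters $w\in\{0,1\}^N$ and empirical loss $f(w)$. Given temperatures

$$\lambda_1\ge\lambda_2\ge\dots\ge\lambda_N>0,\qquad \lambda_{N+1}:=0, \tag{1}$$

the *multiscale Gibbs distribution* of $f$ is

$$P^f:=\arg\min_{P_W}\Big\{\mathbb E[f(W)]-\sum_{k=1}^N(\lambda_k-\lambda_{k+1})H(W_{1:k})\Big\}. \tag{2}$$

A *level* is a maximal block of bits with equal temperature, and $d\le N$ denotes the number of levels. The case $d=1$ is the classical Gibbs distribution. Asadi and Abbe (2020a) obtained objectives of this form by chaining mutual information and proved risk bounds for their minimizers. Condition (1) says that every entropy in (2) has a nonnegative weight, which is automatic in chaining.

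Their Marginalize-Tilt algorithm describes $P^f$ exactly. It sums out the finest level, raises the result to a fractional power, and repeats. These operations do not commute, so the variables must be eliminated in the order of the levels, and this order can destroy all structure in $f$. For the tree-structured loss $\sum_{i<N}f_i(w_i,w_N)$, eliminating $w_N$ already produces a table with $2^{N-1}$ entries. Estimating the sums by nested Monte Carlo multiplies the cost at every level.

Asadi (2024, Section 1.3) singles out efficient sampling from $P^f$ as an unresolved difficulty. That paper avoids it by modifying the loss so that the optimum can be sampled greedily. The resulting risk bound then requires realizability and a scale-invariant data distribution. Here we address the sampling problem itself.

### 1.2 Overview of the Contributions

**A sampler for any number of levels.** We represent losses by decomposable min-sum circuits (Definition 2), a standard model of dynamic programming. Our main result, Theorem 18, samples $P^f$ within total variation $\varepsilon$, for a circuit of depth $D$, in expected time

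$$2^{O(D+1)}\,dN\log^2(d/\varepsilon).$$

The circuit need not be aligned with the levels in any way. The bound does not depend on the size of the loss or on the values of the temperatures. Corollary 19 deduces polynomial time for losses of bounded treewidth and for decomposable formulas, and quasi-polynomial time for all decomposable circuits.

**The minimum of two losses.** The difficult step is to pass from $f_0$ and $f_1$ to $\min\{f_0,f_1\}$. We treat $-\log\lambda$ as time and follow the sampler of one of the two losses, killing it at a rate determined by its disadvantage against the other. The correction that makes this proposal exact solves a fixed-point equation (Proposition 12). We solve that equation by a branching process with mean offspring at most $3/4$. Its expected size is therefore at most four, however many levels there are.

**Arbitrary losses.** Theorem 21 constructs, in polynomial time, a random regularizer $G$ such that for every $f$ the minimizer of $f-G$ is an approximate sample from $P^f$. For any efficiently computable loss, including that of a neural network with discrete weights, a single NP optimization thus replaces all $d$ nested marginalizations.

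**The order of the temperatures.** Theorem 22 shows that without (1), sampling is PSPACE-hard for constant treewidth and for formulas, even with only two temperature values. The ordering that chaining produces for statistical reasons is what makes the computation possible.

### 1.3 Related Work

Asadi and Abbe (2020a) propose a Metropolis scheme for two levels. Closed forms for many levels are known when a parametric family is preserved by coarse-graining. This covers Gaussians (Asadi and Abbe, 2020b), as well as Dirichlet distributions and the one-dimensional Ising model with a matching hierarchy (Asadi, 2025). Asadi and Loh (2024) study self-similar approximations. The same measures occur in statistical mechanics (Camilli et al., 2025). We know of no earlier polynomial-time sampler for unboundedly many levels in arbitrary order, even for tree-structured losses.

Nested power sums appear in variational inference (Liu and Ihler, 2011), and constrained elimination orders are a known cause of hardness on trees (Park and Darwiche, 2004). With a single temperature, min-sum circuits already include approximate counting for unions of sets (Karp et al., 1989). Gore et al. (1997) obtained polynomial time for formulas and quasi-polynomial time for circuits in that setting. Our gate-by-gate organization follows theirs. Fully polynomial schemes are now known for unweighted counting in automata and circuits (Arenas et al., 2021; Meel and de Colnet, 2026), and for the total variation distance between structured circuits (Bhattacharyya et al., 2026). These problems have a bounded number of nested operations. Our quasi-polynomial bound does not improve on them, but it allows unbounded nesting.

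We use Bernoulli factories (Nacu and Peres, 2005; Huber, 2016), Poisson rejection (Beskos and Roberts, 2005), and the representation of nonlinear equations by branching processes (McKean, 1975). The weights $1/(j(j-1))$ that appear below are familiar from the work of Bolthausen and Sznitman (1998) on Ruelle's cascades. As an offspring law they have infinite mean. The new point in Section 3 is that, for a minimum of two losses, they can be replaced by a subcritical law.

Theorem 21 combines the known random-utility representation of the nested logit model (Cardell, 1997; Galichon, 2022) with a theorem of Bazzi (2009). For one level, reductions of sampling or counting to optimization appear in Papandreou and Yuille (2011) and Ermon et al. (2013). Theorem 22 follows by a short reduction from Atserias and Oliva (2014) and Condon et al. (1997).

### 1.4 Organization of This Paper

Section 2 collects definitions and tools. Section 3 derives the identities for a minimum of two losses, and Section 4 turns them into procedures. Section 5 proves the main theorem. Section 6 treats arbitrary losses and arbitrary temperatures, and Section 7 concludes.

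## 2. Preliminaries and Notation

Logarithms are natural, and distances between distributions are in total variation. Condition (1) is assumed everywhere except in Lemma 1 and Subsection 6.2. Through Section 5, a *step* is a real arithmetic operation, a comparison, an evaluation of $\exp$ or $\log$, or a uniform random draw. Section 6 uses bit complexity.

For a string $u\in\{0,1\}^k$, define $V^f(u):=f(u)$ if $k=N$, and otherwise

$$V^f(u):=-\lambda_{k+1}\log\Big(\tfrac12e^{-V^f(u0)/\lambda_{k+1}}+\tfrac12e^{-V^f(u1)/\lambda_{k+1}}\Big). \tag{3}$$

The following is the solution of Asadi and Abbe (2020a) in this notation.

**Lemma 1 (Marginalize-Tilt)** *For any positive temperatures, the unique minimizer in (2) is given by*

$$P^f(W_{k+1}=v\mid W_{1:k}=u)=\tfrac12\exp\Big(-\frac{V^f(uv)-V^f(u)}{\lambda_{k+1}}\Big). \tag{4}$$

**Proof** The objective equals $\mathbb E[f(W)]-\sum_k\lambda_kH(W_k\mid W_{1:(k-1)})$. Take the conditional relative entropy of the $k$th bit with respect to (4), multiply it by $\lambda_k$, and sum over $k$. The values $V^f$ telescope, and the result is the objective plus a constant. ■

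**Definition 2 (Decomposable Circuit)** *A min-sum circuit is a directed acyclic graph with one output. Each leaf computes a real function of at most one bit, and each other gate computes the minimum or the sum of its two inputs. The scope of a gate is the set of bits at the leaves below it. The circuit is decomposable if the inputs of every sum gate have disjoint scopes. It is a formula if the graph is a tree.*

The *treewidth* of a loss given as a sum of tables is that of the graph joining two bits whenever they occur in a common table.

**Definition 3 (Estimator)** *A $B$-estimator of $x\in\mathbb R$ is a randomized procedure whose output lies in $[-B,B]$ and has mean $x$. Different runs are independent.*

**Lemma 4 (Huber, 2016)** *Let $c>1$ and $\beta\in(0,1)$ be known. From a coin of unknown bias $p\le(1-\beta)/c$, one can produce a coin of bias $cp$ using at most $9.5c/\beta$ flips in expectation.*

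The next lemma is a standard consequence.

**Lemma 5 (Functions of a Mean)** *Suppose that a $B$-estimator of $x$ is given.*

*(a) If $|x|\le(1-\beta)\rho$ for known $\rho>0$ and $\beta\in(0,1)$, then there is a $\{-\rho,\rho\}$-valued estimator of $x$. In particular, if $x\in[\beta,1-\beta]$, then there is a coin of bias $x$.*

*(b) If $|x|\le1$, and $\psi$ is holomorphic and bounded by $M$ on the disc $|\zeta|\le3/2$ and real on its real diameter, then there is a $6M$-estimator of $\psi(x)$.*

*The expected number of runs used is bounded in terms of $B,\rho,\beta$ in (a), and of $B$ in (b).*

**Proof** (a) Scale so that $\rho=1$, and assume $B\ge2$. If $X$ is an output, then $Y=(1+X)/2$ lies in $[-B,B]$ and has mean $\mu\in[\beta/2,1-\beta/2]$. A flip with success probability $(1-Y/B)/2$ is a coin of bias $(1-\mu/B)/2$. Double its bias by Lemma 4, negate it, and multiply the resulting bias by $B$. This gives a coin of bias $\mu$, which we report as $\pm1$. For the last assertion, apply this to $2x-1$.

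(b) By (a), we can draw independent $X_i\in\{\pm5/4\}$ with mean $x$. The Taylor coefficients satisfy $|\psi_j|\le M(2/3)^j$. Draw $j\ge0$ with probability $q_j=\frac16(\frac56)^j$ and return $\psi_jX_1\cdots X_j/q_j$. ■

For the elementary functions used below, $\psi_j$ is computable in a number of steps polynomial in $j$, so the expected additional work is bounded as well.

**Lemma 6 (Softplus)** *Let $\kappa(\zeta):=\log(1+e^\zeta)$ and $\eta(\zeta):=\kappa(\zeta)-\zeta\kappa'(\zeta)$. The function $\log\kappa$ is $1$-Lipschitz on $\mathbb R$. For real $a$ and complex $|\zeta|\le3/2$,*

$$|\kappa(a+\zeta)-\kappa(a)|\le\min\{3/2,\,14\kappa(a)\},\qquad|\eta(a+\zeta)|\le4.$$

**Proof** For real $a$ we have $\frac12\min\{1,e^a\}\le\kappa'(a)\le\kappa(a)$, which gives the first claim. On the strip $|\operatorname{Im}\zeta|\le3/2$, the number $e^{-\zeta}$ has positive real part. Hence $|\kappa'(\zeta)|=|1+e^{-\zeta}|^{-1}\le\min\{1,e^{\operatorname{Re}\zeta}\}$. Integrating, and using $3e^{3/2}<14$, gives the bound on $\kappa$.

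On the same strip, $|\eta'(\zeta)|=|\zeta\kappa'(\zeta)\kappa'(-\zeta)|\le|\zeta|e^{-|\operatorname{Re}\zeta|}\le2$. Finally, $\eta(a)$ is the entropy of a coin of bias $\kappa'(a)$, so it lies in $[0,\log2]$. ■

## 3. The Minimum of Two Losses

In this section we express the multiscale Gibbs distribution of $\min\{f_0,f_1\}$ through those of $f_0$ and $f_1$, in a form that does not refer to individual levels.

### 3.1 Temperature as Time

Put $t_k:=-\log\lambda_k$, with $t_0:=-\infty$ and $t_{N+1}:=\infty$. By (1), these times are nondecreasing. We regard bit $k$ as being revealed at time $t_k$.

**Definition 7 (State)** *A state is a pair $s=(u,t)$ with $u\in\{0,1\}^k$ and $t\in[t_k,t_{k+1}]\cap\mathbb R$. Its normalized value is $U^f(s):=e^tV^f(u)$. A successor of $s$ at time $t'\ge t$ is a state $s'=(u',t')$ such that $u'$ extends $u$ and has length $k'=\max\{i:t_i\le t'\}$.*

Given $s$ and $s'$, and $\tau\in[t,t']$, let $s_\tau$ be the successor of $s$ at time $\tau$ whose string is a prefix of $u'$. Write $P^f(s,s'):=P^f(W_{1:k'}=u'\mid W_{1:k}=u)$.

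**Lemma 8 (Path Formula)** *We have*

$$P^f(s,s')=2^{k-k'}\exp\Big(U^f(s)-U^f(s')+\int_t^{t'}U^f(s_\tau)\,d\tau\Big).$$

**Proof** On the way from $s$ to $s'$, the function $U^f$ makes the jumps $(V^f(u'_{1:i})-V^f(u'_{1:(i-1)}))/\lambda_i$ for $k<i\le k'$. Between jumps it satisfies $dU^f/d\tau=U^f$. The jumps therefore sum to $U^f(s')-U^f(s)-\int_t^{t'}U^f(s_\tau)\,d\tau$. Now multiply the probabilities (4). ■

### 3.2 A Killed Process

For the rest of the section, let $f=\min\{f_0,f_1\}$ and $U_i:=U^{f_i}$. Define the following functions of the state:

$$\widetilde U:=-\log(e^{-U_0}+e^{-U_1}),\qquad p_i:=e^{\widetilde U-U_i},\qquad h:=-\sum_{i}p_i\log p_i,$$

$$\varphi:=U^f-\widetilde U,\qquad y:=e^{-\varphi}.$$

Then $p_0+p_1=1$, and

$$-\log p_i=U_i-\widetilde U=\kappa(U_i-U_{1-i}),\qquad h=\eta(U_0-U_1). \tag{5}$$

The quantities $\widetilde U$, $p_i$ and $h$ are determined by the two losses separately. The unknown is $\varphi$.

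**Lemma 9 (Sandwich)** *At every state, $0\le\varphi\le\log2$. Equivalently, $1/2\le y\le1$.*

**Proof** Recursion (3) is monotone in the loss, so $U^f\le\min_iU_i\le\widetilde U+\log2$. For the lower bound, we show by backward induction on the length $k$ of $u$ that

$$e^{-V^f(u)/\lambda}\le e^{-V^{f_0}(u)/\lambda}+e^{-V^{f_1}(u)/\lambda}\qquad\text{for all positive }\lambda\ge\lambda_{k+1}.$$

This is clear for $k=N$. For $k<N$, condition (1) allows us to apply the induction hypothesis to $u0$ and $u1$ with $\lambda=\lambda_{k+1}$. Averaging gives the inequality for $u$ at that temperature. For larger $\lambda$, raise both sides to the power $\lambda_{k+1}/\lambda\le1$ and use subadditivity. Every state $(u,t)$ has $e^{-t}\ge\lambda_{k+1}$, so $U^f\ge\widetilde U$. ■

**Definition 10 (Trial)** *A trial from $s$ to time $t'$ draws a label $i$ with probability $p_i(s)$ and a successor $s'$ with probability $P^{f_i}(s,s')$. It is killed at rate $-\log p_i(s_\tau)$ during $\tau\in[t,t']$. If it survives, it returns $s'$. Otherwise it reports that it was killed.*

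**Lemma 11 (Law of a Trial)** *A trial survives with label $i$ and returns $s'$ with probability $K(s,s')p_i(s')$, where*

$$K(s,s'):=2^{k-k'}\exp\Big(\widetilde U(s)-\widetilde U(s')+\int_t^{t'}\widetilde U(s_\tau)\,d\tau\Big).$$

*Moreover,*

$$K(s,s')\,y(s')\exp\Big(\int_t^{t'}\varphi(s_\tau)\,d\tau\Big)=y(s)\,P^f(s,s'). \tag{6}$$

**Proof** For the first claim, multiply $p_i(s)$, the formula of Lemma 8 for $f_i$, and the survival probability $\exp(-\int(U_i-\widetilde U))$. For (6), substitute $U^f=\widetilde U+\varphi$ in Lemma 8. ■

In particular, a trial returns $s'$ with probability $K(s,s')$. Since $K(s,s')K(s',s'')=K(s,s'')$, a trial of duration $r$ can be simulated by at most $1+r$ consecutive trials of duration at most one. We call these *unit trials*.

### 3.3 A Subcritical Fixed-Point Equation

For a bounded function $g$ of the state, define

$$\mathcal Kg(s):=\int_0^\infty e^{-r}\sum_{s'}K(s,s')g(s')\,dr,$$

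where the sum ranges over the successors of $s$ at time $t+r$. Thus $1-\mathcal K1(s)$ is the probability that a trial with an exponential duration of mean one is killed. Set

$$b:=1-e^{-3/4},\qquad c_0:=\frac34\Big(\frac1b-1\Big),\qquad c_1:=0,\qquad c_j:=\frac{b^{j-1}}{j(j-1)}\quad(j\ge2).$$

Note that $1/2<b<2/3$. We will use the expansion

$$\sum_{j\ge2}\frac{x^j}{j(j-1)}=x+(1-x)\log(1-x),\qquad0\le x<1. \tag{7}$$

Evaluating (7) and its derivative at $x=b$ gives

$$\sum_{j\ge0}c_j=1,\qquad\sum_{j\ge0}jc_j=\frac34. \tag{8}$$

**Proposition 12** *The function $z:=(1-y)/b$ is the unique measurable function with values in $[-1,1]$ that satisfies*

$$z=(1-\mathcal K1)+\mathcal K\Big[c_0\cdot\tfrac43h+\sum_{j\ge2}c_jz^j\Big]. \tag{9}$$

**Proof** Lemma 9 gives $0\le z\le1/(2b)<1$. Let $(s_\tau)_{\tau\ge t}$ be the path obtained by drawing the remaining bits from $P^f$. By (6),

$$\mathcal K[y(1+\varphi)](s)=y(s)\,\mathbb E\int_0^\infty\big(1+\varphi(s_{t+r})\big)\exp\Big(-\int_t^{t+r}(1+\varphi(s_\tau))\,d\tau\Big)dr=y(s),$$

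because the outer integral equals one on every path.

Next, Lemma 11 shows that the killing time of a trial has density $\sum_{s'}K(s,s')h(s')$ at time $t+r$, the sum being over the successors at that time. Hence $1-\mathcal K1=\mathcal Kh$. Using (7) with $x=1-y$, we obtain

$$1-y=(1-\mathcal K1)+\mathcal K[1-y+y\log y]=\mathcal Kh+\mathcal K\Big[\sum_{j\ge2}\frac{(1-y)^j}{j(j-1)}\Big].$$

Divide by $b$ and write $\mathcal Kh/b=(1-\mathcal K1)+(1/b-1)\mathcal Kh$. This is (9).

If $\tilde z$ is another solution in $[-1,1]$, then $|z^j-\tilde z^j|\le j|z-\tilde z|$. Since $\mathcal K1\le1$, equation (8) gives $\sup|z-\tilde z|\le\frac34\sup|z-\tilde z|$, so $z=\tilde z$. ■

The constant $3/4$ could be any number strictly between $\log2$ and $1$. The lower limit keeps $z$ and $\frac43h$ below one, and the upper limit makes the branching subcritical.

## 4. The Proposed Sampler

The sampler is recursive over the gates of the circuit. In this section we describe one gate, assuming exact subroutines for its inputs. Section 5 removes that assumption.

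**Definition 13 (Tasks)** *For a loss $g$ and a state $s=(u,t)$:*

- $\mathrm{Rough}_g(s)$ *returns a number within $1/8$ of $U^g(s)$.*
- $\mathrm{Value}_g(s)$ *returns a number within $1/2$ of $U^g(s)$ whose mean is $U^g(s)$.*
- $\mathrm{Raw}_g(s)$ *is defined like $\mathrm{Value}_g(s)$, with $1/2$ replaced by the absolute constant $B_0$ of Proposition 16.*
- $\mathrm{Advance}_g(s,t')$*, for $t\le t'\le t+1$, returns a successor at time $t'$ with law $P^g(s,\cdot)$.*

*An exact subroutine may use, for each input, any output law that meets the specification. Different calls use independent randomness.*

We will repeatedly need functions of the gap $\Delta=U_i-U_{1-i}$ at a given state. Two calls to Rough give a number $a$ with $|\Delta-a|\le1/4$, which we call an *anchor*. Two calls to Value then give a $2$-estimator of $\Delta-a$. By Lemmas 5 and 6, conditionally on the anchor, we obtain $O(1)$-estimators of

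$$\kappa(\Delta)-\kappa(a),\qquad\kappa(\Delta)/\kappa(a),\qquad\eta(\Delta), \tag{10}$$

each using $O(1)$ calls in expectation. All implied constants in this section are absolute.

### 4.1 Simulating a Trial

The killing rate is unbounded and may change with every bit. We monitor it with Rough, and use Value only when a kill is likely.

**Lemma 14** *Let $0<\delta\le1/10$ and $\ell:=\log(1/\delta)$. A unit trial can be simulated within distance $\delta$ using, in expectation, $O(1)$ calls to Value and Advance for $f_0$ and $f_1$, $O(\ell)$ calls to Rough, and $O(N\ell)$ other steps.*

**Proof** To draw the label, obtain $a_i=\mathrm{Rough}_{f_i}(s)$ for $i=0,1$. Propose $i$ with probability proportional to $e^{-a_i}$, and accept it with probability $\frac12e^{a_i-U_i(s)}\in[0.4,0.6]$, using Lemma 5. Repeat until acceptance. The accepted label has law $p_i(s)$. Draw $s'$ by one call to $\mathrm{Advance}_{f_i}$.

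Put $L:=2\ell$, and go in order through the points $\tau$ of a Poisson process of rate $3L$ on $[t,t']$. At each point, obtain a fresh anchor $a$ for $\Delta=(U_i-U_{1-i})(s_\tau)$, and *inspect* the point with probability $\min\{1,2\kappa(a)/(3L)\}$. At an inspected point, kill the trial with probability

$$\frac{\kappa(\Delta)}{2\kappa(a)}\in\Big[\frac{e^{-1/4}}2,\frac{e^{1/4}}2\Big]\subset\Big[\frac13,\frac23\Big],$$

using (10) and Lemma 5(a). Stop at the first kill. At most three inspections occur in expectation, which proves the cost bounds.

Given the label and the path, Poisson thinning shows that this procedure kills at a rate of at most $\kappa(\Delta)$. The rate is exactly $\kappa(\Delta)$ whenever $\kappa(\Delta)\le L$, since then $2\kappa(a)\le3L$. By (5), we can therefore couple it with a true trial so that the outputs differ only if the true trial is killed at a time when $-\log p_i>L$. By Lemma 11, this event has probability

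$$\int_t^{t'}\sum_{s''}K(s,s'')\sum_ip_i(s'')\log\frac1{p_i(s'')}\,\mathbf 1\{p_i(s'')<e^{-L}\}\,d\tau\le Le^{-L}\le\delta,$$

where $s''$ ranges over the successors at time $\tau$. Here we used that at most one label contributes at each state, and that $\sum_{s''}K(s,s'')\le1$. ■

### 4.2 The Branching Estimator

Equation (9) translates directly into a recursive procedure.

> **Algorithm 1** The estimator $Z(s)$
>
> **Input:** A state $s=(u,t)$. **Output:** A number in $\{-1,1\}$.
>
> 1. Draw an exponential variable $r$ of mean one, and run a trial from $s$ to time $t+r$. If it is killed, return $1$. Otherwise, let $s'$ be its output.
> 2. Draw $J$ with $\mathbb P(J=j)=c_j$.
> 3. If $J=0$, return a $\{-1,1\}$-valued variable with mean $\frac43h(s')$.
> 4. If $J\ge2$, return the product of $J$ independent runs of $Z(s')$.

**Lemma 15** *With exact unit trials and exact subroutines for $f_0$ and $f_1$, Algorithm 1 is a $1$-estimator of $z(s)$ that makes $O(1)$ calls in expectation. Consequently, $y(s)$ and $\varphi(s)$ have $O(1)$-estimators that make $O(1)$ calls in expectation.*

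**Proof** Step 3 is possible by (5), (10) and Lemma 5(a), since $0\le\frac43h\le\frac43\log2<0.93$. By (8), the recursion tree is dominated by a Galton–Watson tree with mean offspring $3/4$. It is thus almost surely finite, with at most four nodes in expectation. Each node makes $O(1)$ calls in conditional expectation.

The mean of the output takes values in $[-1,1]$ and satisfies (9), so it equals $z$ by Proposition 12. Finally, $y=1-bz$ and $\varphi=-\log(1-bz)$. Lemma 5(b) applies to the latter function because $3b/2<1$. ■

### 4.3 Passing Through a Gate

**Proposition 16** *There is an absolute constant $B_0$ with the following property. Let $f$ be computed by a gate of a decomposable circuit, with inputs $f_0$ and $f_1$. Suppose that exact Rough, Value and Advance subroutines for $f_0$ and $f_1$ are available, along with exact unit trials if the gate is a minimum. Then $\mathrm{Raw}_f$ and $\mathrm{Advance}_f$ can be performed exactly with $O(1)$ calls and $O(N)$ other steps in expectation.*

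**Proof** Suppose first that $f=f_0+f_1$. Each $V^{f_i}$ depends only on the bits in the scope of $f_i$. Since the scopes are disjoint, induction in (3) gives $V^f=V^{f_0}+V^{f_1}$. For Raw, add the answers of two calls to Value.

For Advance, call both inputs. Take the bits in the scope of $f_0$ from the first answer and all other bits from the second. By (4), the conditional law under $P^f$ of a bit in either group is its conditional law for the corresponding input, and it depends only on earlier bits of the same group. The merged string therefore has the required law.

Now let $f=\min\{f_0,f_1\}$. With $\Delta=U_0-U_1$ and an anchor $a$, equation (5) gives

$$U^f=U_0-\kappa(a)-\big(\kappa(\Delta)-\kappa(a)\big)+\varphi.$$

Estimate the first term by Value, the third by (10), and the last by Lemma 15. The result is unbiased and lies within an absolute constant $B_0\ge1$ of $U^f$.

For Advance, repeat the following attempt until it succeeds.

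1. Run a trial from $s$ to $t'$. Fail if it is killed, and otherwise let $s'$ be its output.
2. Continue with probability $y(s')/2\in[1/4,1/2]$, and otherwise fail.
3. At each point $\tau$ of a Poisson process of rate $2$ on $[t,t']$, fail with probability $(1-\varphi(s_\tau))/2\in[0.15,0.5]$.
4. Return $s'$.

Lemmas 15 and 5(a) provide these coins. By (6), an attempt returns $s'$ with probability

$$K(s,s')\frac{y(s')}2\exp\Big(-\int_t^{t'}(1-\varphi(s_\tau))\,d\tau\Big)=\frac{y(s)e^{-(t'-t)}}2\,P^f(s,s').$$

The output thus has the required law, and each attempt succeeds with probability at least $1/(4e)$. ■

## 5. Computational Analysis of the Sampler

Subsection 5.1 controls the errors and the running time through the whole circuit. Subsection 5.2 applies the result to classes of losses.

### 5.1 The Main Theorem

A *$(\delta,T)$-implementation* of a task is a procedure that, on every valid input, takes at most $T$ steps in expectation and has an output law within $\delta$ of one that meets the specification.

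**Lemma 17 (Composition)** *Suppose that a program with exact subroutines makes only valid calls and performs a task within distance $\delta_0$. Suppose that, in expectation, it calls subroutine $j$ at most $n_j$ times and takes at most $T_0$ other steps. Given $(\delta_j,T_j)$-implementations of the subroutines, the task has a $(2\delta,2T)$-implementation for any positive $\delta\ge\delta_0+\sum_jn_j\delta_j$, where $T:=T_0+\sum_jn_jT_j$.*

**Proof** Run the program with the given implementations, and stop with an arbitrary answer after $T/\delta$ steps. For each subroutine and each input, choose an admissible law within $\delta_j$ of the implemented one. Couple the run, call by call, with the exact run that uses these laws.

Ignoring the time limit, let $\Theta$ count the steps up to the end of the first call on which the runs disagree, or up to termination if there is none. All calls in this period also occur in the exact run. Hence $\mathbb E\Theta\le T$, and a disagreement has probability at most $\delta-\delta_0$. By Markov's inequality, $\Theta$ exceeds the limit with probability at most $\delta$. The total error is therefore at most $2\delta$. The running time is at most $\Theta+(T/\delta)\mathbf 1\{\text{disagreement}\}$, whose mean is at most $2T$. ■

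**Theorem 18** *There is an absolute constant $A$ with the following property. Let $f$ be given by a decomposable min-sum circuit of depth $D$, and let the temperatures satisfy (1) and have $d$ levels. For every $0<\varepsilon\le1/10$, one can sample within distance $\varepsilon$ of $P^f$ in*

$$O\big(A^DdN\log^2(d/\varepsilon)\big)$$

*expected steps. One can also estimate $V^f(\varnothing)$ to within $\varepsilon\lambda_1$, with probability at least $3/4$, in $O(A^DN\varepsilon^{-2}\log^2(1/\varepsilon))$ expected steps.*

**Proof** The scopes can be computed in $O(2^DN)$ steps. We prove the following claim by induction on $D$. For every gate of depth at most $D$ and every $\delta\le1/10$, with $\ell=\log(1/\delta)$:

- Rough has a $(\delta,A^{D+1}N\ell)$-implementation;
- Value and Advance have $(\delta,A^{D+1}N\ell^2)$-implementations.

At a leaf, (3) and (4) perform all three tasks exactly in $O(N)$ steps. For the inductive step, put $\Lambda:=A^DN$. The implied constants below do not depend on $A$.

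*Trials.* Apply Lemma 17 to the program of Lemma 14, run with an error that is a small constant multiple of $\delta$. Its $O(1)$ calls to Value and Advance need error of order $\delta$, and cost $O(\Lambda\ell^2)$ each. Its $O(\ell)$ calls to Rough need error of order $\delta/\ell$, and cost $O(\Lambda\ell)$ each. A unit trial thus has a $(\delta,O(\Lambda\ell^2))$-implementation.

*Raw and Advance.* Proposition 16 and Lemma 17 now give $(\delta,O(\Lambda\ell^2))$-implementations of $\mathrm{Raw}_f$ and $\mathrm{Advance}_f$.

*Rough.* Let $n=\lceil512B_0^2\rceil$, and average $n$ runs of $\mathrm{Raw}_f$, each implemented with the constant error $1/(8n)$. This costs $O(\Lambda)$. By Chebyshev's inequality and a union bound, the average is within $1/8$ of $U^f(s)$ with probability at least $3/4$. The median of $O(\ell)$ independent averages is a $(\delta,O(\Lambda\ell))$-implementation of $\mathrm{Rough}_f$.

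*Value.* Obtain $a=\mathrm{Rough}_f(s)$. With exact subroutines, $\mathrm{Raw}_f(s)-a$ is a $(B_0+1)$-estimator of $U^f(s)-a\in[-1/8,1/8]$. Convert it to a $\{\pm1/4\}$-valued estimator by Lemma 5(a), and add $a$. The result is unbiased and within $3/8$ of $U^f(s)$. By Lemma 17, $\mathrm{Value}_f$ has a $(\delta,O(\Lambda\ell^2))$-implementation.

Choosing $A\ge2$ larger than all the implied constants completes the induction.

To sample, begin with $u=\varnothing$. While $u$ has length $k<N$, call $\mathrm{Advance}_f((u,t_{k+1}),t_{k+1})$ with error $\varepsilon/d$, and replace $u$ by the returned string. Each call appends one level with its conditional law under $P^f$, so $d$ calls suffice.

For the last assertion, note that $U^f(\varnothing,t_1)=V^f(\varnothing)/\lambda_1$. Average $O(\varepsilon^{-2})$ calls to Value at this state, each with an error that is a small constant multiple of $\varepsilon^2$. ■

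### 5.2 Treewidth, Formulas and Circuits

**Corollary 19** *For every ordering of the $N\ge2$ bits and all temperatures satisfying (1), one can sample within distance $\varepsilon\le1/10$ of $P^f$ in expected time $Q\log^2(1/\varepsilon)$. If $S\ge2$ is the size of the description of $f$, then*

*(a) $Q=S^{O(1)}N^{O(\omega+1)}$ for a loss of treewidth at most $\omega$;*

*(b) $Q=(SN)^{O(1)}$ for a decomposable formula;*

*(c) $Q=S^{O(\log N)}$ for a decomposable circuit.*

**Proof** It suffices to construct decomposable circuits of depth $O((\omega+1)\log N)$, $O(\log S)$ and $O(\log S\log N)$, respectively. The constructions are those of Darwiche (2001), Brent (1974) and Hyafil (1979). We recall them to check decomposability. Each can be carried out within the stated time.

(a) A graph of treewidth at most $\omega$ on $\nu$ vertices has a set $X$ of at most $\omega+1$ vertices whose removal leaves two mutually nonadjacent parts, each of size at most $2\nu/3$ (Robertson and Seymour, 1986). Find $X$ by exhaustive search. Fixing $w_X=\sigma$ splits the loss into two losses $f^0_\sigma$ and $f^1_\sigma$ on these parts, both of treewidth at most $\omega$. If $M$ is the sum of the ranges of the tables, then

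$$f(w)=\min_{\sigma\in\{0,1\}^X}\Big\{\sum_{i\in X}M\mathbf 1\{w_i\ne\sigma_i\}+f^0_\sigma(w)+f^1_\sigma(w)\Big\}.$$

The summands have disjoint scopes. This expression has depth $O(\omega+1)$, and the recursion ends after $O(\log N)$ rounds.

For (b) and (c), write $f_g$ for the function computed at gate $g$. For a path from the output down to $g$, add up the off-path inputs of the sum gates above $g$. Let $C_g$ be the minimum of this quantity over all such paths.

(b) Choose $g$ with between one third and two thirds of the leaves below it. Then $f=\min\{C_g+f_g,f'\}$, where $f'$ is obtained by setting $g$ to $+\infty$ and simplifying, and is omitted if it is identically $+\infty$. The three pieces are decomposable formulas with at most two thirds of the leaves, and $C_g$ and $f_g$ have disjoint scopes. Recurse on each piece.

(c) Suppose that the scope of the output has $\nu\ge2$ bits. Call a gate heavy if its scope has more than $\nu/2$ bits, and light otherwise. A sum gate has at most one heavy input.

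For heavy $g$, a circuit for $C_g$ is obtained by replacing $g$ with $0$ and deleting, at the minimum gates above $g$, the inputs that do not lead to $g$. This circuit is decomposable and has no more gates than the original. Its scope is disjoint from that of $g$.

Distributing sums over minima along heavy paths expresses $f$ as a minimum of at most $2S$ terms. A term is either $C_g+f_{g'}+f_{g''}$, for a heavy sum gate with two light inputs, or $C_g+f_{g'}$, for a light input of a heavy minimum gate. The summands of a term have disjoint scopes of at most $\nu/2$ bits each. Each round of the recursion thus adds depth $O(\log S)$ and halves the scope. A function of at most one bit is a leaf. ■

**Remark 20** Replacing the entropies in (2) by negative relative entropies with respect to a positive product prior only adds one-bit terms to $f$, which leaves the treewidth unchanged. For a risk with values in $[0,1]$, any bound on the expected risk of $P^f$ holds for our sampler up to an additive $\varepsilon$.

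**Example 1** Fit a piecewise-linear function with fixed knots on the real line, encoding the value at each knot by $r$ bits. Each training example involves two adjacent knots. For any loss function, the empirical loss therefore has treewidth at most $2r-1$. The bits may be assigned to levels by their significance, by the logarithmic bin containing their knot, or by any other rule. For fixed $r$, sampling takes polynomial time in all these cases.

## 6. Arbitrary Losses and Arbitrary Temperatures

This section first removes the structural assumption on the loss, and then shows that (1) cannot be removed.

### 6.1 Reduction to a Single Minimization

When all temperatures are small, sampling from $P^f$ is at least as hard as minimizing $f$. The next theorem is a converse.

**Theorem 21** *There is a randomized algorithm that takes rational temperatures satisfying (1) and a rational $\varepsilon\in(0,1)$, runs in time polynomial in their bit length, and outputs a Boolean circuit computing a function $G:\{0,1\}^N\to\mathbb Q$ with the following property. For every $f:\{0,1\}^N\to\mathbb R$, the lexicographically first minimizer of $f-G$ has a law within $\varepsilon$ of $P^f$.*

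**Proof** *An exact perturbation.* Let $\Gamma$ and $\Gamma'$ be standard Gumbel variables and let $\Theta$ be uniform on $(0,\pi)$, all independent. For $a\in[0,1]$, put

$$\xi:=a\log\sin(a\Theta)+(1-a)\log\sin((1-a)\Theta)-\log\sin\Theta+(1-a)\Gamma',$$

with $0\log0=0$. For $0<a<1$, the representation of positive stable laws by Kanter (1975) states that $\mathbb E\exp(-\theta e^{\xi/a})=\exp(-\theta^a)$ for $\theta\ge0$. Taking $\theta=e^{-x/a}$ shows that $\xi+a\Gamma$ is standard Gumbel. This is also clear for $a\in\{0,1\}$.

Attach an independent $\xi_u$, with parameter $a=\lambda_{k+1}/\lambda_k$, to every string $u$ of length $k\ge1$. Let $G^*(w):=\sum_k\lambda_k\xi_{w_{1:k}}$, and define

$$M_u:=\max_{w:\,w_{1:k}=u}\Big\{\sum_{i\ge k}\lambda_i\xi_{w_{1:i}}-f(w)\Big\}.$$

We claim that $M_u$ has the law of $-V^f(u)+(\log2)\sum_{i>k}\lambda_i+\lambda_k\Gamma$, and that it is independent of the maximizer, whose law is $P^f(\cdot\mid u)$.

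For $k=N$ this is immediate. For the inductive step, recall that the maximum of two independent shifted Gumbel variables of the same scale is again such a variable, and is independent of which one attains it. Applied to $M_{u0}$ and $M_{u1}$, this gives the location prescribed by (3) and the choice probabilities (4). Adding $\lambda_k\xi_u$ changes the scale from $\lambda_{k+1}$ to $\lambda_k$, which proves the claim. Comparing $M_0$ and $M_1$ shows that the minimizer of $f-G^*$ has law $P^f$.

*Finite precision.* For $w\ne w'$, the difference between the values of $f-G^*$ at $w$ and $w'$ has density at most $1/\lambda_N$, as one sees by conditioning on everything except $\xi_w$. With $\rho:=\varepsilon\lambda_N4^{-N-1}$, all values are therefore $\rho$-separated, except with probability $\varepsilon/4$.

Each $\xi_u$ is a function of two uniform variables on $(0,1)$. With $\alpha:=\varepsilon2^{-N-5}$, all these variables lie in $[\alpha,1-\alpha]$, except with probability $\varepsilon/4$. On that range the partial derivatives are $O(1/\alpha)$ uniformly in $a$, because $\sin(a\Theta)\ge a\sin\Theta$.

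Consequently, for a polynomially bounded $B$, the first $B$ bits of each of the two variables yield in polynomial time a rational approximation of $\xi_u$ with error at most $\rho/(3N\lambda_1)$. Define $G$ by using these approximations in $G^*$, with a default value when the bits are incompatible with the stated range. The minimizers of $f-G$ and $f-G^*$ then agree, except with probability $\varepsilon/2$.

*Limited independence.* So far, $G$ uses exponentially many independent bits. The event that a given $w$ is the first minimizer is an intersection of fewer than $2^N$ comparisons, each depending on at most $4BN$ of these bits. It is thus a CNF formula with at most $m=2^{N+4BN}$ clauses, whatever $f$ is.

Bazzi (2009) proved that the acceptance probability of an $m$-clause CNF changes by at most $\delta$ when independent uniform bits are replaced by $q$-wise independent uniform bits, for some $q=O(\log^2(m/\delta))$. Take $\delta=\varepsilon2^{-N}$, so that $q$ is polynomially bounded. Summing over $w$ shows that the law of the minimizer changes by at most $\varepsilon/2$.

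Such bits are obtained by taking one bit of each value of a random polynomial of degree less than $q$ over a binary field with at least $B2^{N+2}$ elements. Its coefficients give a polynomial-size circuit for $G$. ■

### 6.2 Hardness Without Ordered Temperatures

**Theorem 22** *For every language $\mathcal L$ in PSPACE, there is a polynomial-time map from instances $x$ to a loss $f$ and positive rational temperatures, taking only two values, such that*

$$P^f\big(W_1=\mathbf 1\{x\in\mathcal L\}\big)\ge0.99.$$

*One may require either that (a) the treewidth of $f$ is at most an absolute constant, or that (b) $f$ is a decomposable formula and the temperatures and their reciprocals are polynomially bounded.*

**Proof** Consider a game in which the bits $w_2,\dots,w_N$ are set in order, some by a player and the others by fair coins. The player minimizes the expectation of a loss $g\in[0,1]$. In both cases we construct a game whose value is $0$ if $x\in\mathcal L$, and at least a known $\gamma\in(0,1]$ otherwise.

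(a) Deciding quantified CNF formulas of constant treewidth is PSPACE-complete (Atserias and Oliva, 2014). Give the existential variables to the player and the universal ones to the coins. Let $g$ be the fraction of the $m$ clauses that are violated. Then $\gamma=2^{-N}/m$ works.

(b) Condon et al. (1997) show that $\mathcal L$ has a game of polynomial length against fair coins, with a polynomial-time verifier that flips $O(\log|x|)$ further coins and reads $O(1)$ bits of the play. If $x\in\mathcal L$, some strategy is always accepted. Otherwise, every strategy is rejected with probability at least a constant $\gamma>0$. Append the verifier's coins to the play, and let $g$ indicate rejection. Then $g$ is a decision tree of depth $O(\log|x|)$.

In both cases, set $f:=w_1g+(1-w_1)\gamma/2$. In (a), this raises the treewidth by at most one. In (b), $f$ is again a decision tree with values in $[0,1]$, and we may assume that no path queries a bit twice. A node that queries $w_i$ and has subtrees $g_0,g_1$ computes $\min\{w_i+g_0,\,1-w_i+g_1\}$. Hence $f$ is a decomposable formula of polynomial size.

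Let $\theta:=\gamma/(40N)$. Give temperature $\theta$ to $w_1$ and to the player's bits, and temperature $1/\theta$ to the other bits. On arguments in $[0,1]$, operation (3) is within $\theta\log2$ of the minimum at temperature $\theta$. At temperature $1/\theta$ it is within $\theta/8$ of the average, by Hoeffding's lemma.

All these operations preserve $[0,1]$ and are $1$-Lipschitz in the maximum norm. Thus $V^f(1)$ is within $N\theta=\gamma/40$ of the value of the game, while $V^f(0)=\gamma/2$. The bit $\mathbf 1\{x\in\mathcal L\}$ has the smaller value, by at least $\gamma/4\ge10\theta$. By (4), its probability is at least $1/(1+e^{-10})>0.99$. ■

## 7. Conclusions

The nested marginalizations that define a multiscale Gibbs distribution do not force a cost that is exponential in the number of levels. With nonincreasing temperatures, sampling takes polynomial time for losses of bounded treewidth and for decomposable formulas, and for any loss it reduces to one regularized minimization. With unordered temperatures, the problem is PSPACE-hard on the same structured classes.

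The results have limitations. The constant $A$ is large and has not been optimized, so the sampler is not yet a practical training method. For general neural network losses we give only a reduction to optimization, which may itself be hard. Two questions remain open: whether polynomial time is possible for all decomposable circuits, and whether the factor $N^{O(\omega+1)}$ can be improved to $2^{O(\omega)}N^{O(1)}$.
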